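# Contextual Decision Making with Smooth Simulators: When Generative Beats Predictive

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contextual decision can be learned by predicting expected costs (predict-then-optimize, PtO) or by generating outcomes (generate-then-optimize, GtO). Hong, Huang, and Li (2026) argue that the second route can be statistically easier even though it learns more. We prove this and determine the size of the advantage. Outcomes come from an unknown simulator whose sample paths are $\beta$-smooth in a $d$-dimensional context, and costs are convex in the decision and Lipschitz in the outcome. Up to logarithms, one explicit function $\alpha$ gives three minimax regrets: $n^{-\alpha(2)}$ for methods that see only realized costs, $n^{-\alpha(d_y)}$ for a generator of $d_y$-dimensional outcomes that serves all tasks at once, and $n^{-\alpha(0)}$ for unrestricted single-task methods. Discarding the outcomes therefore costs exactly as much as two outcome dimensions. For scalar outcomes, the all-task generator is polynomially better than the best predictive method if and only if $\beta>d/2$. Covariate-based weighting rules, even signed ones, cannot beat $n^{-1/(d+2)}$ on a newsvendor problem for which a generator attains $(\log d/n)^{1/4}$.

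## 1. Introduction

Operational uncertainty is often described by a mechanism rather than a density. A retailer's demand is the response of a random customer population to prices and weather. A carrier's travel time is the response of a random network state to traffic. With the random input held fixed, such responses vary smoothly with the context. The resulting distribution may still have atoms, gaps, and modes that cross.

In contextual stochastic optimization, the decision maker observes $X=x$ and minimizes $h(z;x)=\mathbb E[c(z;x,Y)\mid X=x]$ using past observations of $(X,Y)$. Hong et al. (2026) compare PtO, which learns $h$, with GtO, which learns the conditional law of $Y$. Their first managerial insight is that the narrower target need not be the easier one.

That insight rests on a comparison of upper bounds, and a smooth conditional density cannot turn it into a separation. If the density is $\beta$-smooth in the context, then so is $x'\mapsto\mathbb E[c(z;x,Y)\mid X=x']$ for every bounded cost. Their structure-aware PtO, with suitable weights, then has the regression rate, which is faster than their GtO bound. This leaves the question: *Can generating outcomes be statistically better than every way of predicting costs, and if so, when and by how much?*

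We answer it by placing the smoothness on the simulator. There are three findings.

The first concerns weighted averages of observed costs. Hong et al. show that nonnegative weights limit the gain from smoothness, whereas signed weights can exploit it. Under simulator smoothness, signed weights gain nothing either. Every covariate-based weighting rule has regret of order at least $n^{-1/(d+2)}$ on a newsvendor problem with affine demand paths.

The second concerns prediction in general. We find the minimax regret exponent over all methods that use the outcomes only through the realized cost functions. When $\beta>d/2$, these methods are polynomially suboptimal, however much computation they use.

The third concerns reuse. We find the minimax exponent of a generator that must serve every task, including tasks chosen after training. If $\beta>d/2$, it is better than the predictive exponent for $d_y=1$, equal to it for $d_y=2$, and worse for $d_y\ge3$.

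### 1.1. Related Literature

Weighted PtO methods were developed by Ban and Rudin (2019), Bertsimas and Kallus (2020), and Bertsimas and Koduri (2022). Advantages of modeling the outcomes are known under other assumptions. Hu et al. (2022) compare plug-in policies with empirical risk minimization for linear objectives, and Elmachtoub et al. (2023) treat well-specified parametric models. These works compare particular procedures. Our lower bound covers every procedure based on realized costs.

A second stream gives minimax rates for conditional distributions. Fu et al. (2024), Tang et al. (2024), and Tang and Yang (2025) assume smooth densities, possibly on manifolds. Tamano and Imaizumi (2026) use a latent pushforward model for causal distribution learning. Bénézet et al. (2024) and Park et al. (2026) need no density, but assume smoothness of order at most one in Wasserstein distance. Theorem 3 treats pathwise smoothness of every order $\beta>1$, and its exponent tends to theirs as $\beta\downarrow1$. Affine simulators are random coefficient models (Beran and Hall 1992, Lim et al. 2025). Their connection with tomography (Hoderlein et al. 2010) suggested our lower-bound construction.

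Several tools are borrowed. The advantage of nonlinear methods on convex hulls, with exponents near $1/4$, is familiar from Barron (1993) and Yang and Barron (1999). Lemma 2 combines Maurey's sampling argument with multilevel Monte Carlo (Giles 2008), in the spirit of the entropy bounds of Carl et al. (1999). We also use the selection rule of Yatracos (1985) and a multiscale treatment of Wasserstein distance, as in Niles-Weed and Berthet (2022).

Section 2 states the model. Sections 3 and 4 treat PtO and GtO, Section 5 compares them, and Section 6 concludes. All proofs are in the appendix.

## 2. Problem Formulation

Let $\mathcal X=[0,1]^d$ and $\mathcal Y=[-1,1]^{d_y}$. Fix $\beta>1$ and $L>0$, and put $r=\lceil\beta\rceil-1$. Let $\mathcal G$ be the set of maps $g:\mathcal X\to\mathcal Y$ whose partial derivatives of orders $1,\dots,r$ are bounded by $L$, and whose derivatives of order $r$ are $(\beta-r)$-Hölder with constant $L$.

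**Assumption 1 (Smooth simulator).** $Y=G(X)$, where $G$ is a random element of $\mathcal G$ independent of $X$. The density of $X$ lies in $[p_{\min},p_{\max}]$, where $0<p_{\min}\le1\le p_{\max}$.

Write $\mathcal P$ for this class of laws and $P_x$ for the law of $G(x)$. The law of $G$ is arbitrary. The data are $n$ independent copies $(X_i,Y_i)$, so each sample path is seen at one point only. The model includes random coefficient models and arbitrary mixtures of smooth regression curves. For suitable $L$, it also includes scalar outcomes with a jointly $\beta$-Hölder conditional density bounded away from zero: take $G$ to be the conditional quantile at a uniform level.

**Assumption 2 (Tasks).** A task consists of a compact convex set $\mathcal Z\subset[-1,1]^{d_z}$ and a measurable cost $c(z;x,y)$. The cost satisfies $|c|\le2$, is convex in $z$, and is $1$-Lipschitz in $z$ and in $y$.

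No regularity in $x$ is required of the cost. The regret of a policy $\hat z$ is
$$\mathcal R(\hat z;c,P)=\mathbb E_X\Big[h(\hat z(X);X)-\min_{z\in\mathcal Z}h(z;X)\Big].$$

We distinguish three nested classes of single-task methods. All of them know the task.

- A *weighting rule* minimizes $\sum_i\omega_i(x)c(z;x,Y_i)$. The weights are real, are not all zero, and may depend on $x$, $X_1,\dots,X_n$, and the task.
- A *predictive method* is any rule that depends on the data only through the covariates $X_i$ and the realized cost functions $c(\cdot\,;\cdot,Y_i)$. This covers every regression of costs on covariates and every form of empirical cost minimization over policies.
- An *unrestricted method* may use the data in any way.

Let $\mathsf R_n^{W}$, $\mathsf R_n^{P}$, and $\mathsf R_n^{*}$ denote $\sup_c\inf_{\hat z}\sup_{P\in\mathcal P}\mathbb E\,\mathcal R(\hat z;c,P)$ over these three classes.

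A *generator* maps the data to a probability kernel $x\mapsto Q_x$ on $\mathcal Y$. Its decision $z_{Q,c}(x)$ solves the convex program $\min_z\int c(z;x,y)\,Q_x(dy)$. We measure reuse by
$$\mathsf R_n^{G}=\inf_Q\ \sup_{P\in\mathcal P}\ \mathbb E\,\sup_c\ \mathcal R(z_{Q,c};c,P),$$
with an outer expectation if needed. Here the task is chosen adversarially after training.

Put $\rho=d/\beta$ and, for $k\ge0$, define
$$\alpha(k)=\min\left\{\frac1{2+\rho},\ \frac1{k+\rho},\ \frac{d+2-\rho}{2(2d+k-\rho)}\right\}.\tag{1}$$

Constants $C$ depend only on the fixed model parameters, and $n$ is large. The symbols $\lesssim$, $\gtrsim$, and $\simeq$ hide constants and powers of $\log n$. The symbol $\asymp$ hides constants only.

## 3. Predict-then-Optimize

### 3.1. Weighting Rules: No Gain from Smoothness

The newsvendor task with fractile $\tau\in(0,1)$ has $\mathcal Z=[-1,1]$ and cost $\tau(y_1-z)^++(1-\tau)(z-y_1)^+$.

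**Theorem 1 (Weighting rules).** *For each $\tau$ there is $c_0>0$ such that every weighting rule has expected newsvendor regret at least $c_0n^{-1/(d+2)}$ under some $P\in\mathcal P$ with uniform covariates and affine sample paths. Moreover, $\mathsf R_n^W\simeq n^{-1/(d+2)}$ for every $\beta>1$.*

The theorem covers local polynomials of any degree and kernel ridge regression with any kernel, provided they are tuned without the outcomes. Weights that are spread out enough to control noise cannot follow a narrow demand mode moving in an unknown direction. Allowing negative weights, and so giving up convexity, does not help.

### 3.2. Arbitrary Predictive Methods: The Cost of Discarding Outcomes

**Theorem 2 (Predictive methods).** *We have $\mathsf R_n^P\simeq n^{-\alpha(2)}$. The lower bound holds for uniform covariates and costs $z f(y_1)$ on $[-1,1]$, with $f$ nondecreasing.*

Since $\alpha(2)>1/(d+2)$, nonlinear prediction always improves on weighting. The optimal method corrects a local average with a simulated estimate of its bias.

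When $\beta>d/2$, the hard cost is a fine staircase, like a tiered tariff. The realized cost reveals the tier but not the position within it. A change in that position can be easy to detect in the outcomes while leaving only a faint trace in the costs, and this trace determines the decision. The cost does not depend on $x$, so evaluating it at the current context offers no remedy.

## 4. Generate-then-Optimize

Let $W_1$ denote the $1$-Wasserstein distance. Every generator satisfies
$$\frac{\mathbb E_XW_1(Q_X,P_X)}{4\sqrt{d_y}}\ \le\ \sup_c\mathcal R(z_{Q,c};c,P)\ \le\ 2\,\mathbb E_XW_1(Q_X,P_X);\tag{2}$$
see Appendix C.1.

### 4.1. A Generator Trained by a Scoring Rule

A standard training loss already separates GtO from weighting rules. Let $d_y=1$. For a distribution $\pi$ on sample paths, the continuous ranked probability score (Gneiting and Raftery 2007) is
$$\mathrm{CRPS}(\pi;x,y)=\mathbb E_{g\sim\pi}|g(x)-y|-\tfrac12\mathbb E_{g,g'\sim\pi}|g(x)-g'(x)|,$$
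with $g$ and $g'$ independent.

**Proposition 1.** *Suppose the sample paths are affine. Let $\hat\pi$ minimize the empirical score over all distributions on affine maps $\mathcal X\to[-1,1]$, and let $Q_x$ be the law of $g(x)$ under $\hat\pi$. For every covariate distribution,*
$$\mathbb E\sup_c\mathcal R(z_{Q,c};c,P)\le7\big(\log(2d+2)/n\big)^{1/4}.$$

Thus, on the instances of Theorem 1, regret $\varepsilon$ requires order $\varepsilon^{-(d+2)}$ observations with weights and at most order $\varepsilon^{-4}$ with this generator.

### 4.2. One Generator for All Tasks

**Theorem 3 (Reusable generators).** *We have*
$$\mathsf R_n^G\ \simeq\ \inf_Q\sup_{P\in\mathcal P}\mathbb E\,W_1(Q_X,P_X)\ \simeq\ n^{-\alpha(d_y)}.$$

The optimal generator estimates coarse features of the outcome by local polynomials, and fine features by selecting a mixture of smooth paths. A linear program reconciles the estimates into a probability distribution. The third term of (1) arises at the scale where the two estimators are equally accurate.

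### 4.3. A Generator Fitted to One Task

**Theorem 4 (Unrestricted methods).** *We have $\mathsf R_n^*\simeq n^{-\alpha(0)}$. The rate is attained by a generator that is allowed to depend on the task.*

Hence preserving convexity costs nothing in the exponent. The generators in Theorems 3 and 4 approximate the objective uniformly in $z$ at the stated rates. For any task fixed before scenarios are drawn, using $m$ scenarios therefore adds at most $Cm^{-1/2}$ to the regret bound, by Lemma 1 of Hong et al. (2026).

## 5. Choosing Between the Two Approaches

### 5.1. Learning Less Can Be Strictly Harder

The third term in (1) equals
$$\frac{2+(d-\rho)}{2(k+\rho)+4(d-\rho)}.$$
It is strictly decreasing in $k$. Because $d>\rho$, it is a weighted average of $1/(k+\rho)$ and $1/4$ with positive weights. These two facts give the comparison.

**Corollary 1.**

1. *If $\beta>d/2$, then $\alpha(0)\ge\alpha(1)>\alpha(2)>1/4$. Predictive methods are polynomially suboptimal. For $d_y=1$, they are also polynomially worse than a generator that does not know the task.*
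2. *If $\beta\le d/2$, then $\alpha(0)=\alpha(1)=\alpha(2)=\beta/(2\beta+d)$. Prediction has the optimal exponent, and so does reuse when $d_y\le2$.*
3. *If $d_y\ge3$, then $\alpha(d_y)<\alpha(2)$. A guarantee for all tasks is polynomially more expensive than prediction for one.*

The threshold $d_y=2$ has a simple explanation. The component of a Lipschitz cost at outcome scale $\delta$ has size $\delta$. A method that sees $Y$ can isolate this component and face noise of variance $\delta^2$. Serving all tasks multiplies that variance by $\delta^{-d_y}$. A predictive method cannot always isolate the component and then faces variance of order one, a factor $\delta^{-2}$.

### 5.2. Data Requirements

Table 1 gives the exponent $e$ for which about $\varepsilon^{-e}$ observations are necessary and sufficient for regret $\varepsilon$.

**Table 1.** Sample-size exponents for scalar outcomes.

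| Setting | Weighting rules | Best predictive method | All-task generator | Single-task generator |
|---|---|---|---|---|
| $d=2,\ \beta\to\infty$ | 4 | 3 | 5/2 | 2 |
| $d=10,\ \beta=10$ | 12 | 42/11 | 40/11 | 38/11 |
| $d=10,\ \beta=2$ | 12 | 7 | 7 | 7 |

With many covariates, most of the gain comes from abandoning covariate-based weights. The remaining gain requires the raw outcomes.

## 6. Conclusion

For smooth simulators, prediction, reuse, and unrestricted learning share one regret formula, evaluated at $2$, $d_y$, and $0$. In particular, learning more can be provably easier than learning less.

These are worst-case statistical results. The estimators of Theorems 2–4 know $\beta$ and search exponentially long lists. The separation in Theorem 2 needs a cost that hides part of the outcome, which the newsvendor cost does not. Efficient optimal estimators, and the exact exponent for the newsvendor task alone, remain open.

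# Appendix

## A. Auxiliary Results

Below, $\mathbb E_\sigma$ denotes expectation over independent uniform signs, and $Qf=\int f\,dQ$.

### A.1. The Exponent

**Lemma 1.** *Let $\varepsilon=n^{-\alpha(k)}$ and $\delta_*=\varepsilon^{2/(d+2-\rho)}\in[\varepsilon,1]$. Then*
$$\delta^{2-k}(\delta^{-d}+\varepsilon^{-\rho})\le2n\varepsilon^2\quad\text{for }\delta_*\le\delta\le1,\tag{3}$$
$$\delta^{2-k}(\delta^{2-\rho}\varepsilon^{-2}+\varepsilon^{-\rho})\le2n\varepsilon^2\quad\text{for }\varepsilon\le\delta\le\delta_*.\tag{4}$$
*Both $n\delta_*^d$ and $n\varepsilon^\rho$ grow polynomially in $n$.*

*Proof.* By (1), each of $\varepsilon^{-(2+\rho)}$, $\varepsilon^{-(k+\rho)}$, and $\delta_*^{-(2d+k-\rho)}$ is at most $n$. This gives the last claim.

Divide (3) and (4) by $\varepsilon^2$. Each summand is a power of $\delta$, so it suffices to check endpoints. The common second summand equals $\varepsilon^{-(2+\rho)}$ at $\delta=1$ and $\varepsilon^{-(k+\rho)}$ at $\delta=\varepsilon$. Both first summands equal $\delta_*^{-(2d+k-\rho)}$ at $\delta_*$. At their other endpoints they equal $\varepsilon^{-2}$ and $\varepsilon^{-(k+\rho)}$. ∎

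### A.2. A Finite List of Approximate Simulators

Fix $\varepsilon\le\delta\le1$ and $\Gamma\ge1$. Let $u_l=2^{-l}\delta$, where $l$ runs from $0$ to the first index with $u_l\le\varepsilon$. By Kolmogorov and Tikhomirov (1961), $\mathcal G$ contains a sup-norm $u_l$-net of log-cardinality at most $Cu_l^{-\rho}$. Let $\Pi_l$ be a nearest-point map onto this net.

Write $[g]$ for the point mass at $g$, with $[\Pi_{-1}g]=0$, and put $m_l=\lceil\Gamma u_l^2/\varepsilon^2\rceil$. Let $\mathcal L$ be the set of all signed measures
$$\nu=\sum_l\frac1{m_l}\sum_{j=1}^{m_l}\big([\Pi_lg_{lj}]-[\Pi_{l-1}g_{lj}]\big),\qquad g_{lj}\in\mathcal G.$$
Counting pairs of net points gives
$$\log|\mathcal L|\le C\sum_lm_lu_l^{-\rho}\lesssim\Gamma(\delta^{2-\rho}\varepsilon^{-2}+\varepsilon^{-\rho}).\tag{5}$$

**Lemma 2.** *Let $A$ be finite. Let $\Lambda(g;a,x)$, $a\in A$, be bounded by $C\delta$ and $C$-Lipschitz in $g$, and extend it linearly to signed measures. Suppose that for all $l$, $x$, and $g_1,\dots,g_m$,*
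$$\mathbb E_\sigma\max_a\Big|\sum_{j\le m}\sigma_j\Lambda\big([\Pi_lg_j]-[\Pi_{l-1}g_j];a,x\big)\Big|\lesssim u_l\sqrt{\Gamma m}.\tag{6}$$
*Then $|\Lambda(\nu;a,x)|\le C\delta$ for all $\nu\in\mathcal L$. For every simulator, some $\nu^*\in\mathcal L$ satisfies*
$$\mathbb E_X\max_a\big|\Lambda(\nu^*;a,X)-\mathbb E_G\Lambda(G;a,X)\big|\lesssim\varepsilon.$$

*Proof.* Level $l$ contributes at most $Cu_l$, which proves the first claim. For the second, draw the $g_{lj}$ as independent copies of $G$. The expectation of $\Lambda(\nu;a,x)$ telescopes to within $C\varepsilon$ of $\mathbb E_G\Lambda(G;a,x)$. By symmetrization and (6), the expected maximal deviation at level $l$ is $\lesssim u_l\sqrt{\Gamma/m_l}\le\varepsilon$. Sum over the $O(\log n)$ levels and integrate over $X$. Some realization is no worse than the average. ∎

If $\log|A|\lesssim1$, then (6) holds with $\Gamma=1$ by Hoeffding's maximal inequality.

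### A.3. A Hypercube of Smooth Simulators

In this subsection $X$ is uniform. Integrals and densities on the torus $\mathbb T^{d_y}=(\mathbb R/2\pi\mathbb Z)^{d_y}$ refer to its uniform probability measure. Define
$$D_ub(\theta)=\tfrac12\big[b(\theta-ue_1)-b(\theta+ue_1)\big].$$

Let $\Delta$ be of the order of a fixed negative power of $n$. Partition $\mathcal X$ into cubes $B$ of side $s=1/\lfloor\Delta^{-1/\beta}\rfloor$. Let $\chi_B$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$, supported in the interior of $B$ and equal to one on the concentric cube of side $s/2$. Put $\chi=\sum_B\chi_B$. Our simulators have the form
$$\Theta(x)=U+\Big(V\cdot x+\Delta\sum_B\zeta_B\chi_B(x)\Big)e_1,\qquad G(x)=\big(\cos\Theta_1(x),\dots,\cos\Theta_{d_y}(x)\big),\tag{7}$$
with $U\in\mathbb T^{d_y}$, $V\in[-1,1]^d$, and $\zeta_B=\pm1$.

Since $\Delta\le s^\beta$, these paths have bounded $\beta$-Hölder norm. Multiplying the outcomes by a small constant puts them in $\mathcal G$. This changes the bounds below only by constant factors, so we suppress it.

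Let $K,J\le n^C$ be positive integers. Let $b_1,\dots,b_J$ be real functions on $\mathbb T^{d_y}$ whose Fourier coefficients satisfy $\sum_\ell|\hat b_j(\ell)|(1+|\ell|/K)^{d+1}\le C$. We use two designs.

- In the *flat* design, $M=1$.
- In the *tomographic* design, we require $K\asymp1/\Delta$ and $\hat b_j(\ell)=0$ whenever $|\ell_1|<K$. Here $M\asymp(sK)^d\asymp\Delta^{\rho-d}$ is specified in the proof.

Put $N=Ms^{-d}$ and $\eta=(MJ)^{-1/2}/\log n$.

**Lemma 3.** *In either design there are functions $\phi_1,\dots,\phi_N$ and disjoint cubes $R_1,\dots,R_N$ of volume $\asymp1/N$, with $\chi=1$ on each $R_i$, such that*
$$\int\phi_i^2\le\frac CN,\qquad\sum_i|\phi_i|\le C,\qquad\phi_i-\sum_{i'\ne i}|\phi_{i'}|\ge\frac12\ \text{ on }R_i.\tag{8}$$
*There is also a set $\Sigma$ containing at least $7/8$ of $\{\pm1\}^{N\times J}$ such that, for each $\sigma\in\Sigma$, some simulator (7) gives $\Theta(x)$ the density*
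$$q_\sigma(\theta\mid x)=1+\eta\sum_{i,j}\sigma_{ij}\,\phi_i(x)\,D_{\Delta\chi(x)}b_j(\theta)\ \ge\ \tfrac12.\tag{9}$$

*Proof.* **Step 1: The density of $\Theta(x)$.** Let $U$ be uniform and independent of $V$. Given $(U,V)$, draw the $\zeta_B$ independently with means $\mu_B(U,V)\in[-\frac12,\frac12]$.

For $x\in B$, the vector $W=U+(V\cdot x)e_1$ is uniform and independent of $V$. Hence
$$\mathbb E[\zeta_B\mid W=\theta]=\mathbb E_V\,\mu_B\big(\theta-(V\cdot x)e_1,V\big)=:\bar\mu_x(\theta).$$
Since $\Theta(x)=W+\zeta_B\Delta\chi(x)e_1$, its density is $1+D_{\Delta\chi(x)}\bar\mu_x\ge\frac12$.

**Step 2: Building blocks.** We assign $M$ indices $i$ to each cube $B$. For each, we construct $\phi_i$ supported in $B$ and functions $\mu_{ij}$, bounded by $C$ and $CK$-Lipschitz, with
$$\mathbb E_V\,\mu_{ij}\big(\theta-(V\cdot x)e_1,V\big)=\phi_i(x)b_j(\theta)\qquad(x\in B).\tag{10}$$

In the flat design take $V=0$, $\phi_i=\mathbf 1_B$, and $\mu_{ij}(u,v)=b_j(u)$. Let $R_i$ be the concentric cube of side $s/2$.

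In the tomographic design take $V$ uniform on $[-1,1]^d$. Let $\hat\phi$ be a smooth even probability density supported in $[-1,1]^d$, and let $\phi(x)=\int\hat\phi(\xi)e^{\mathrm i\xi\cdot x}d\xi$. Then $\phi$ is a Schwartz function with $\phi(0)=1$.

Place $M$ nodes $x_i$ on a grid of spacing $C_0/K$ in the concentric cube of side $s/4$. Set $\phi_i(x)=\mathbf 1_B(x)\phi(K(x-x_i))$, and let $R_i$ be the cube of side $1/(C_0K)$ centered at $x_i$. For large $C_0$, the continuity and decay of $\phi$ give (8). Define the real function
$$\mu_{ij}(u,v)=2^d\sum_\ell\hat b_j(\ell)\,\Big|\frac{\ell_1}K\Big|^d\,\hat\phi\Big(\frac{\ell_1v}K\Big)\,e^{\mathrm i(\ell\cdot u+\ell_1v\cdot x_i)}.$$
Its bounds follow from the assumption on $\hat b_j$. Because $|\ell_1|\ge K$, each term vanishes for $v\notin[-1,1]^d$. The substitution $\xi=-\ell_1v/K$ then gives (10).

**Step 3: Random signs.** Set $\mu_B=\eta\sum_{i,j}\sigma_{ij}\mu_{ij}$, summing over the indices $i$ assigned to $B$. Apply Hoeffding's inequality and a union bound over all $B$ and a polynomially fine grid of $(u,v)$. With probability at least $7/8$ over $\sigma$,
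$$\max_B\|\mu_B\|_\infty\le C\eta\sqrt{MJ\log n}\le\tfrac12.$$
Steps 1 and 2 now give (9). ∎

Call two sign arrays *neighbors* if they differ in one entry. By (8) and (9), the laws of one observation $(X,Y)$ under neighbors in $\Sigma$ have chi-square divergence at most
$$C\eta^2/N=C/(MNJ\log^2n).\tag{11}$$

We use Assouad's argument in the following form. Suppose $\Sigma$ contains at least $3/4$ of all arrays, and the $n$-sample laws of neighbors in $\Sigma$ are within total variation $1/2$. The latter holds if the one-observation divergence is $o(1/n)$. Then every estimator $\hat\sigma\in[-1,1]^{N\times J}$ satisfies
$$\max_{\sigma\in\Sigma}\mathbb E\|\hat\sigma-\sigma\|_1\ge NJ/4.\tag{12}$$
Indeed, for each entry at least $2^{NJ}/4$ pairs of neighbors lie in $\Sigma$. On each pair, the two expected errors in that entry sum to at least one.

## B. Proofs in Section 3

### B.1. Proof of Theorem 1

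Let $X$ be uniform and let all outcome coordinates but the first be zero. Put $t=n^{-1/(d+2)}$ and $\epsilon=c_2t$, with $c_2>0$ chosen below. Constants may depend on $\tau$.

With probability tending to one, every cell of a grid of mesh $t$ contains at most $2nt^d$ covariates. Fix such covariates and a query $x$. This fixes the weights $\omega$. Let $\|\omega\|$ be their Euclidean norm.

**Step 1: Concentrated weights fail.** Let $Y=-1$ with probability $\tau+\epsilon$, and $Y=1$ otherwise. The true objective is linear with slope $\epsilon$. The fitted objective is linear with slope $\epsilon\sum_i\omega_i+Z$, where
$$\mathbb EZ=0,\qquad\mathbb EZ^2\asymp\|\omega\|^2,\qquad\mathbb EZ^4\le C\|\omega\|^4.$$
Hölder's inequality gives $\mathbb EZ^-=\frac12\mathbb E|Z|\ge\|\omega\|/C$. By the Paley–Zygmund inequality, $\mathbb P(Z<-c_1\|\omega\|)\ge c_1$ for some $c_1>0$ depending only on $\tau$.

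If $\epsilon\sum_i\omega_i\le c_1\|\omega\|$, the expected regret at $x$ is therefore at least $2c_1\epsilon$. Otherwise, a positive rescaling gives
$$\sum_i\omega_i=1,\qquad\|\omega\|\le c_2t/c_1.\tag{13}$$

**Step 2: Two moving modes.** Assume (13). Let $H(u)=\max\{-1,\min\{u,1\}\}$ and $\lambda=\min\{\tau,1-\tau\}/2$. Choose a smooth $\psi$ supported in $(-1,1)$ with $\psi(0)=1$ and $\int u^j\psi=0$ for $0\le j<d$. Choose $\kappa\in(0,\lambda/3]$ with $4\kappa\|\psi'\|_\infty\le\lambda$.

Draw $v$ uniformly from $[-v_0,v_0]^d$, where $v_0=\min\{L,1/(2d)\}$. Writing $u=(y-v\cdot x')/t$, define two conditional distribution functions on $[-1,1)$:
$$F^0(y\mid x')=\tau+\kappa+\lambda H(u),\qquad F^1(y\mid x')=F^0(y\mid x')+2\kappa-4\kappa\psi(u).$$
Each law is a fixed mixture of the constant paths $\pm1$ and paths $v\cdot x'+t\xi$ with $|\xi|\le1$. Both therefore have affine sample paths.

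At $u=0$ the two functions equal $\tau+\kappa$ and $\tau-\kappa$, and both are $C$-Lipschitz in $u$. The true objective has derivative $F-\tau$. Thus every $z\ge v\cdot x$ has regret at least $t/C$ under $F^0$, and every $z\le v\cdot x$ has regret at least $t/C$ under $F^1$.

Draw outcomes from both laws at the same covariates. The two fitted objectives satisfy, almost everywhere,
$$(\hat h^1-\hat h^0)'(z)=2\kappa-4\kappa A_v(z)+E(z),\qquad A_v(z)=\sum_i\omega_i\psi\Big(\frac{z-v\cdot X_i}t\Big).$$
Here $E$ is a difference of centered weighted empirical distribution functions. Symmetrization and Doob's inequality give $\mathbb E\sup_z|E(z)|\le C\|\omega\|=o(1)$.

Suppose $\sup|A_v|\le1/4$ and $\sup|E|<\kappa$. Then $\hat h^1-\hat h^0$ is strictly increasing, so the fitted minimizers satisfy $\hat z^1\le\hat z^0$. Either $\hat z^0\ge v\cdot x$ or $\hat z^1\le v\cdot x$, and one of the two regrets is at least $t/C$.

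**Step 3: Bounding $A_v$.** Majorize the density of $v$ by a multiple of a Fejér kernel whose Fourier transform is supported in $[-1,1]^d$. For $\xi\ne0$, expanding the square and using the bound on cell counts gives
$$\mathbb E_v\Big|\sum_i\omega_ie^{-\mathrm i\xi v\cdot X_i/t}\Big|^2\le C\sum_{i,j}|\omega_i\omega_j|\,\mathbf 1\Big\{\|X_i-X_j\|_\infty\le\frac t{|\xi|}\Big\}\le C\|\omega\|^2nt^d\max\{1,|\xi|^{-d}\}.$$
The transform $\hat\psi$ decays rapidly and is $O(|\xi|^d)$ at zero. Since $nt^d=t^{-2}$, Fourier inversion yields
$$\mathbb E_v\sup_z|A_v(z)|\le\frac{C\|\omega\|}t\int|\hat\psi(\xi)|\max\{1,|\xi|^{-d/2}\}\,d\xi\le\frac{Cc_2}{c_1}.$$
For small $c_2$, the event in Step 2 has probability at least $1/2$.

In either case, the expected regrets at $x$ under the three laws, averaged over $v$, sum to at least $t/C$. None of the laws depends on the query or the training covariates. Integrating over these proves the lower bound.

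**Step 4: The upper bound.** Partition $\mathcal X$ into cubes of side $\asymp t$, and put equal weights on the observations in the cube containing $x$. For any $t$ such that $nt^d$ grows polynomially, every cube contains at least $nt^d/C$ observations with probability $1-O(1/n)$. On that event, for a finite $A\subset\mathcal Z$ with $\log|A|\lesssim1$, Hoeffding's inequality gives
$$\mathbb E\Big[\max_{z\in A}\Big|\sum_i\omega_i(x)\big(c(z;x,Y_i)-\mathbb E[c(z;x,Y_i)\mid X_i]\big)\Big|\ \Big|\ X_{1:n}\Big]\lesssim(nt^d)^{-1/2}.\tag{14}$$
The bias is at most $Ct$, because paths and costs are Lipschitz. Take $A$ to be a $t$-net of $\mathcal Z$ and $t=n^{-1/(d+2)}$. ∎

### B.2. Proof of Theorem 2

**Step 1: The upper bound.** Take $k=2$ in Lemma 1, and let $A$ be an $\varepsilon$-net of $\mathcal Z$ with $\log|A|\lesssim1$. Form the local weights of Appendix B.1, Step 4, from the first half of the sample, with $t=\delta_*$. Condition on its covariates, on the event used in (14). Define
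$$\Lambda(g;z,x)=c(z;x,g(x))-\sum_i\omega_i(x)\,c(z;x,g(X_i)).$$
This is bounded by $C\delta_*$ and is $2$-Lipschitz in $g$, so Lemma 2 applies with $\delta=\delta_*$ and $\Gamma=1$. For $\nu\in\mathcal L$, let the policy $\hat z_\nu(x)$ minimize over $A$ the function
$$\hat h_\nu(z;x)=\sum_i\omega_i(x)c(z;x,Y_i)+\Lambda(\nu;z,x).$$

We have $\mathbb E_G\Lambda(G;z,x)=h(z;x)-\sum_i\omega_i(x)\mathbb E[c(z;x,Y_i)\mid X_i]$. Lemma 2, (14), and (3) therefore show that $\hat z_{\nu^*}$ has expected regret $\lesssim\varepsilon$.

Select the policy with the smallest realized cost on the second half of the sample. This adds at most $C\sqrt{\log(2|\mathcal L|)/n}\lesssim\varepsilon$ to the expected regret, by (5) and (4). The outcomes enter only through their cost functions, so the method is predictive.

**Step 2: The lower bound $n^{-1/(2+\rho)}$ for all methods.** Use the flat design with $K=J=1$, $b(\theta)=-\sin\theta_1$, and $\Delta=n^{-1/(2+\rho)}$. Since $D_ub=\sin u\cos\theta_1$, the density (9) is
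$$\bar q_\sigma(\theta\mid x)=1+\eta\sin(\Delta\chi(x))\cos\theta_1\sum_i\sigma_i\phi_i(x).\tag{15}$$
Neighbors have divergence at most $C\eta^2\Delta^2/N=o(1/n)$.

Take the cost $zy_1$ on $[-1,1]$. By (8), on $R_i$ the objective is linear with slope of sign $\sigma_i$ and size at least $\eta\Delta/C$. Given a policy $\hat z$, let $\hat\sigma_i$ be minus its average over $R_i$. Then
$$\mathcal R(\hat z)\ge\frac{\eta\Delta}{CN}\|\hat\sigma-\sigma\|_1.\tag{16}$$
By (12), the worst-case expected regret is at least $\eta\Delta/C\gtrsim n^{-1/(2+\rho)}$.

**Step 3: A staircase cost.** We now write $\theta$ for $\theta_1$. Let $K$ be odd and $\Delta=\pi/(4(K+1))$. Let $S:\mathbb R\to\mathbb R$ be the continuous function that equals $8\Delta j$ on each plateau $|\theta-8\Delta j|\le2\Delta$, $j\in\mathbb Z$, and has slope $2$ between plateaus. Then $S$ is odd, $|S(\theta)-\theta|\le2\Delta$, and $S(\theta+\pi)=S(\theta)+\pi$. Every multiple of $\pi$ is a plateau center.

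Define a nondecreasing function $f$ on $[-1,1]$ by $f(\cos\theta)=\cos S(\theta)$. Between plateaus, $\theta$ is at least $2\Delta$ from $\pi\mathbb Z$, so
$$|f'(\cos\theta)|=\frac{2|\sin S(\theta)|}{|\sin\theta|}\le2\Big(1+\frac\pi2\Big)<6.$$
Hence $c(z;y)=zf(y_1)/6$ is an admissible cost.

**Step 4: What the cost reveals.** Let $w$ be smooth and $2\pi$-periodic, with mean zero, and equal to one at distance at least $\pi/4$ from $2\pi\mathbb Z$. Put
$$b(\theta)=-\sin\theta\cdot w((K+1)\theta).$$
Its frequencies are $j(K+1)\pm1$ with $j\ne0$, and its coefficients decay rapidly in $j$. So the tomographic design applies with $J=1$.

Let $\Psi$ be any bounded measurable function of $\cos S(\theta)$, and let $0\le u\le\Delta$. Then
$$\int\Psi\,D_ub=\frac12\int b(\theta)\big[\Psi(\theta+u)-\Psi(\theta-u)\big].$$
The bracket vanishes within distance $\Delta$ of each plateau center. Everywhere else, $b(\theta)=-\sin\theta$. Consequently,
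$$\int\Psi\,D_ub=\int\Psi\,D_u(-\sin)=\sin u\int\Psi\cos\theta.$$
Thus the law of $(X,f(Y_1))$ is *exactly* what it would be if $\Theta(x)$ had the density (15), formed with the present $\eta$ and $\phi_i$. That density is at least $1/2$ by (8).

This has two consequences. First, $\int\cos S=0$ and $\int\cos S\cos\theta\ge\frac12-2\Delta\ge\frac14$, so (16) holds again. Second, the cost observations of neighbors have divergence at most $C\eta^2\Delta^2/N$. This is $\Delta^2$ times the bound (11) for full observations.

**Step 5: Choosing the scale.** Let $k=2$ for predictive methods and $k=0$ for unrestricted methods. Since $MN\asymp\Delta^{\rho-2d}$, the relevant divergence is at most $C\Delta^{2d+k-\rho}/\log^2n$. Choose $K$ so that $\Delta\asymp n^{-1/(2d+k-\rho)}$. By (12) and (16), the worst-case expected regret is at least
$$\eta\Delta/C\ \gtrsim\ \Delta^{(d+2-\rho)/2}\ \asymp\ n^{-\frac{d+2-\rho}{2(2d+k-\rho)}}.$$
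For $k\le2$, the second term in (1) is redundant. Together with Step 2, this proves $\mathsf R_n^P\gtrsim n^{-\alpha(2)}$ and also $\mathsf R_n^*\gtrsim n^{-\alpha(0)}$. ∎

## C. Proofs in Section 4

### C.1. Proof of (2) and Proposition 1

The true and generated objectives differ by at most $W_1(Q_x,P_x)$, uniformly in $z$. This gives the right side of (2).

For the left side, select measurably, from a countable dense family, a $1$-Lipschitz $f_x$ with $f_x(0)=0$ and $P_xf_x-Q_xf_x\ge W_1(Q_x,P_x)/2$. On $[-1,1]$ use the cost
$$\frac z{2\sqrt{d_y}}\Big(f_x(y)-\frac{P_xf_x+Q_xf_x}2\Big).$$
Whenever $Q_x\ne P_x$, the generator chooses $z=1$ while $z=-1$ is optimal. The regret at $x$ is $(P_xf_x-Q_xf_x)/(2\sqrt{d_y})$. This proves (2).

For Proposition 1, note that the affine maps into $[-1,1]$ are $a_0+\sum_ja_j(2x_j-1)$ with $\|a\|_1\le1$. Their Rademacher complexity is at most $\varrho_n=\sqrt{2\log(2d+2)/n}$.

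The excess expected score of $\hat\pi$ equals $\mathbb E_X\int(\hat F_X-F_X)^2$, where $\hat F_x$ and $F_x$ are the distribution functions of $Q_x$ and $P_x$. The score is an average over $g$ and over $(g,g')$. With $\mathbb P_n$ the empirical measure, symmetrization and contraction therefore give
$$\mathbb E\int(\hat F_X-F_X)^2\le\mathbb E\sup_g(P-\mathbb P_n)|g(X)-Y|+\tfrac12\mathbb E\sup_{g,g'}(\mathbb P_n-P)|g(X)-g'(X)|\le4\varrho_n.$$
By the Cauchy–Schwarz inequality, $\mathbb EW_1(Q_X,P_X)\le\sqrt{8\varrho_n}$. Apply (2) and $\sqrt{32}\cdot2^{1/4}<7$. ∎

### C.2. Upper Bounds in Theorems 3 and 4

We treat $k=d_y$ and $k=0$ together, with $\varepsilon$ and $\delta_*$ from Lemma 1. Define a finite family $\{f_{a,x}:a\in A\}$ of test functions as follows.

- For $k=d_y$, take a sup-norm $\varepsilon$-net of the $1$-Lipschitz functions on $\mathcal Y$ that vanish at zero.
- For $k=0$, take the functions $c(z;x,\cdot)$ with $z$ in an $\varepsilon$-net of $\mathcal Z$, so that $\log|A|\lesssim1$.

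In both cases, add the negatives. It suffices to construct a generator with
$$\mathbb E\max_a|Q_Xf_{a,X}-P_Xf_{a,X}|\lesssim\varepsilon.\tag{17}$$

**Step 1: Decomposition by scale.** Extend each $f=f_{a,x}$ to $\mathbb R^{d_y}$ by projecting onto $\mathcal Y$ and multiplying by a fixed smooth cutoff. The extension is $C$-Lipschitz and has a fixed compact support.

Let $\gamma_\delta$ be the $\mathcal N(0,\delta^2I)$ density. For dyadic $\delta\in[\varepsilon,1]$, set $f^{(1)}=f*\gamma_1$ and, when $\delta<1$, $f^{(\delta)}=f*\gamma_\delta-f*\gamma_{2\delta}$. The sum of these components is within $C\varepsilon$ of $f$.

Each component has the form $f^{(\delta)}=u*\gamma_\delta$ with $\|u\|_\infty+\|u\|_2\le C\delta$. For $\delta<1$, take $u=f-f*\gamma_{\sqrt3\delta}$. In particular, $f^{(\delta)}$ is bounded by $C\delta$ and is $C$-Lipschitz. For all weights and points,
$$\mathbb E_\sigma\max_a\Big|\sum_i\sigma_i\omega_if_{a,x}^{(\delta)}(y_i)\Big|\lesssim\delta^{1-k/2}\|\omega\|,\tag{18}$$
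$$\mathbb E_\sigma\max_a\Big|\sum_i\sigma_i\big(f_{a,x}^{(\delta)}(y_i)-f_{a,x}^{(\delta)}(y_i')\big)\Big|\lesssim\delta^{-k/2}\Big(\sum_i|y_i-y_i'|^2\Big)^{1/2}.\tag{19}$$
For $k=0$, these follow from Hoeffding's maximal inequality. For $k=d_y$, apply the Cauchy–Schwarz inequality in $L^2$, using $\|\gamma_\delta\|_2\le C\delta^{-d_y/2}$ and $\|\nabla\gamma_\delta\|_2\le C\delta^{-1-d_y/2}$.

Put $T_\delta(a,x)=P_xf_{a,x}^{(\delta)}$. We now construct estimators with
$$\mathbb E\max_a|\hat T_\delta(a,X)-T_\delta(a,X)|\lesssim\varepsilon.\tag{20}$$

**Step 2: Fine scales, $\delta\le\delta_*$.** By (18) and (19), Lemma 2 applies to $\Lambda(g;a,x)=f_{a,x}^{(\delta)}(g(x))$ with $\Gamma=\delta^{-k}$. Write $\Lambda_\nu=\Lambda(\nu;\cdot,\cdot)$ and $\|T\|=\mathbb E_X\max_a|T(a,X)|$.

For each ordered pair $\nu',\nu''\in\mathcal L$, choose a measurable selector $\mathbf a(x)$ that maximizes $(\Lambda_{\nu'}-\Lambda_{\nu''})(a,x)$. Because the test family is symmetric, this selector attains $\|\Lambda_{\nu'}-\Lambda_{\nu''}\|$. Let $\hat\nu$ minimize, over $\nu\in\mathcal L$, the maximum over these selectors of
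$$\Big|\frac1n\sum_i\Big[f^{(\delta)}_{\mathbf a(X_i),X_i}(Y_i)-\Lambda_\nu(\mathbf a(X_i),X_i)\Big]\Big|.$$

There are at most $|\mathcal L|^3$ such averages. Each has mean $\mathbb E_X(T_\delta-\Lambda_\nu)(\mathbf a(X),X)$ and summands bounded by $C\delta$. Let $\Xi$ be their largest deviation from their means. By (5) and (4),
$$\mathbb E\,\Xi\le C\delta\sqrt{\log(2|\mathcal L|)/n}\lesssim\varepsilon.$$

Put $e^*=\|\Lambda_{\nu^*}-T_\delta\|\lesssim\varepsilon$. The criterion at $\nu^*$ is at most $e^*+\Xi$, so every mean at $\hat\nu$ is at most $e^*+2\Xi$ in absolute value. The selector of the pair $(\hat\nu,\nu^*)$ then gives $\|\Lambda_{\hat\nu}-\Lambda_{\nu^*}\|\le2e^*+2\Xi$. Hence $\hat T_\delta=\Lambda_{\hat\nu}$ satisfies (20).

**Step 3: Coarse scales, $\delta>\delta_*$.** Partition $\mathcal X$ into cubes of side $t\asymp\min\{\delta,\varepsilon^{1/\beta}\}$. Fix $x$, let $B$ be its cube, and put $R=\lceil\log_2n\rceil$.

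We claim that for each $g\in\mathcal G$ and each $f=f_{a,x}$, the function $x'\mapsto f^{(\delta)}(g(x'))$ is within $C\varepsilon$ on $B$ of a polynomial of degree at most $R$. Replacing $g$ by its Taylor polynomial $\tilde g$ of degree $r$ at $x$ costs $Ct^\beta\le C\varepsilon$. The function $f^{(\delta)}=u*\gamma_\delta$ is entire, with
$$|f^{(\delta)}(y+\mathrm iy')|\le C\delta\,e^{|y'|^2/(2\delta^2)}.$$
For complex $|\zeta|\le2$, the imaginary part of $\tilde g(x+\zeta(x'-x))$ has size at most $Ct\le C\delta$. So $\zeta\mapsto f^{(\delta)}(\tilde g(x+\zeta(x'-x)))$ is bounded by $C\delta$ on that disk. By Cauchy's estimate, its Taylor polynomial of degree $R$ has error at most $C2^{-R}$ at $\zeta=1$. At $\zeta=1$ this is a polynomial of degree at most $R$ in $x'$, which proves the claim.

Let $\mathbf p$ be the vector of tensor Legendre polynomials of coordinate degree at most $R$, orthonormal for the uniform law on $B$. Then $|\mathbf p|^2\le(R+1)^{2d}$ on $B$. The matrix $\mathbf S=\sum_{X_i\in B}\mathbf p(X_i)\mathbf p(X_i)^\top$ has mean at least $p_{\min}nt^dI$. The matrix Chernoff inequality (Tropp 2012, Theorem 1.1) gives
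$$\mathbb P\big(\lambda_{\min}(\mathbf S)\le p_{\min}nt^d/2\big)\le(R+1)^d\exp\Big(-\frac{p_{\min}nt^d}{8(R+1)^{2d}}\Big)\le\frac1n,$$
because $nt^d$ grows polynomially by Lemma 1.

On this exceptional event set $\hat T_\delta=0$. Otherwise set
$$\omega_i=\mathbf 1_B(X_i)\,\mathbf p(x)^\top\mathbf S^{-1}\mathbf p(X_i),\qquad\hat T_\delta(a,x)=\sum_i\omega_if_{a,x}^{(\delta)}(Y_i).$$
These weights reproduce polynomials of degree at most $R$ at $x$. They satisfy $\|\omega\|^2=\mathbf p(x)^\top\mathbf S^{-1}\mathbf p(x)\lesssim1/(nt^d)$. The expected number of covariates in $B$ is at most $p_{\max}nt^d$, so $\mathbb E\sum_i|\omega_i|\lesssim1$.

Given the covariates, the bias is $\mathbb E_G[\sum_i\omega_if^{(\delta)}(G(X_i))-f^{(\delta)}(G(x))]$. By the claim, its absolute value is at most $C\varepsilon(1+\sum_i|\omega_i|)$, uniformly in $a$. By symmetrization, (18), and (3), the stochastic error is
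$$\lesssim\delta^{1-k/2}\sqrt{(\delta^{-d}+\varepsilon^{-\rho})/n}\lesssim\varepsilon.$$
This proves (20).

**Step 4: A probability distribution.** Put $\hat T=\sum_\delta\hat T_\delta$. Let $Q_x$ minimize $\max_a|Qf_{a,x}-\hat T(a,x)|$ over probability measures $Q$ on a finite $\varepsilon$-net of $\mathcal Y$. This is a linear program, and we break ties lexicographically. Rounding $P_x$ to the net gives a feasible point, so
$$\max_a|Q_xf_{a,x}-P_xf_{a,x}|\le2\max_a|\hat T(a,x)-P_xf_{a,x}|+C\varepsilon.$$
Summing (20) over the $O(\log n)$ scales proves (17). Together with Appendix B.2, Step 5, this completes the proof of Theorem 4. ∎

### C.3. Lower Bound in Theorem 3

The term $1/(2+\rho)$ follows from Appendix B.2, Step 2, and (2). For the other two terms, take $\Delta=1/K$. Index the profiles by $\ell\in(3\mathbb Z\cap[K,2K])^{d_y}$, so that $J\asymp K^{d_y}$, and let
$$b_\ell(\theta)=-\sin(\ell_1\theta_1)\prod_{j\ge2}\cos(\ell_j\theta_j),\qquad D_\Delta b_\ell(\theta)=\sin(\ell_1/K)\prod_j\cos(\ell_j\theta_j).$$
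Here $\sin(\ell_1/K)\ge0.8$. Lemma 3 applies with either design.

Repeat the Hoeffding and grid argument in that lemma, using $\sum_i\phi_i^2\le C$. After shrinking $\Sigma$ to a set that still contains $3/4$ of all arrays, we have
$$|q_\sigma-1|+|\nabla_\theta q_\sigma|/K\lesssim\eta\sqrt J$$
for all $\sigma\in\Sigma$, all $\theta$, and all $x\in\bigcup_iR_i$.

Fix $\sigma,\sigma'\in\Sigma$ and $x\in R_i$, and put $e=q_\sigma(\cdot\mid x)-q_{\sigma'}(\cdot\mid x)$. The function $e(\theta)\prod_j\sin^2\theta_j$ is a polynomial in $y=(\cos\theta_j)_j$. Since $\partial_{y_j}=-\partial_{\theta_j}/\sin\theta_j$, its Lipschitz constant in $y$ is $\lesssim K\eta\sqrt J$.

The difference of its expectations under the two laws is
$$\int e^2\prod_j\sin^2\theta_j=2^{-d_y}\int e^2\ \ge\ \frac{\eta^2}C\,\#\{\ell:\sigma_{i\ell}\ne\sigma'_{i\ell}\}.$$
The equality holds because all frequencies of $e^2$ lie in $(3\mathbb Z)^{d_y}$. The inequality follows from orthogonality and (8). Dividing by the Lipschitz constant and integrating over the cubes $R_i$ gives
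$$\int W_1(P_x^\sigma,P_x^{\sigma'})\,dx\gtrsim\frac{\eta}{K\sqrt J}\cdot\frac{\|\sigma-\sigma'\|_1}N.$$

Given a generator, let $\hat\sigma\in\Sigma$ index the law nearest to it in integrated $W_1$ distance. If $MNJ\asymp n$, then (11), (12), and the triangle inequality give
$$\max_{\sigma\in\Sigma}\mathbb E\int W_1(Q_x,P_x^\sigma)\,dx\gtrsim\frac{\eta\sqrt J}K\gtrsim\Delta M^{-1/2}.$$

In the flat design, $MNJ\asymp\Delta^{-(d_y+\rho)}$, and the bound is $n^{-1/(d_y+\rho)}$. In the tomographic design, $MNJ\asymp\Delta^{-(2d+d_y-\rho)}$, and the bound is $n^{-(d+2-\rho)/(2(2d+d_y-\rho))}$. These are the remaining two terms of $\alpha(d_y)$. Together with (2) and Appendix C.2, this proves Theorem 3. ∎
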